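# Optimal compression rates of strongly correlated, uniformly discretized Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy per sample $h$ of a zero-mean stationary Gaussian sequence with power spectral density $P$, rounded without dither to a step no larger than its rms value. The usual spectral formulas for $h$ carry additive errors, so they fail when the compression ratio is large. We give estimates with multiplicative errors. If $P$ is monotone, or if any two samples differ, up to sign, by at least one step in rms, then $h$ is within absolute constant factors of an explicit expression. For arbitrary $P$, a rate-distortion term plus a capacity determines $h$ up to an absolute constant times $\ln^5(2+1/h)$. Power-law noise, white plus $1/f$ noise and a narrow spectral line are worked out. For a line of width $\tau\to0$ and a step equal to the rms value, $h=\tau^{1/2+o(1)}$ at rational frequencies and $h=\tau^{1/3+o(1)}$ at badly approximable ones.

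**Keywords:** information theory, signal compression, quantization, capacity

## 1 Introduction

A digitized record dominated by noise must often be stored or sent without loss. With satellite measurements of the microwave background in mind, Romeo, Gaztañaga, Barriga and Elizalde [1] asked how the best compression ratio depends on the power spectrum $P$ and the step $\Delta$. This ratio is the word length divided by the entropy per sample, for which they obtained

$$h\simeq\ln\frac{\sqrt{2\pi e}\,\sigma_e}{\Delta},\qquad \sigma_e^2=\exp\int\ln P. \tag{1.1}$$

Formula (1.1) is a high-resolution approximation. Strong correlations make it negative, even if $\Delta$ is a small fraction of the rms value. This happens for band-limited noise, and for $1/f$ noise of fixed variance extending over enough decades.

Later work has mostly dealt with additive errors. For dithered quantizers, Ziv [2] and Zamir and Feder [3] bounded the excess over the rate-distortion function by a constant per sample. For plain rounding, Geiger and Koch [4] found the leading term as $\Delta\to0$ with $P$ fixed. Tamir [5] proved a spectral upper bound. Magland [6] proposed replacing $P$ by $P+\Delta^2/12$ in (1.1), and also gave a Monte Carlo estimator. The last two spectral expressions never fall below $0.254$ bit, whereas $h$ can be arbitrarily small.

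The closest work on small $h$ is that of Marco and Neuhoff [7]. They showed that the entropy in a fixed time interval diverges under oversampling. They also bounded it from above by finding the asymptotic entropy of one rounded sample given the previous one.

Here we prove upper and lower bounds that remain comparable however small $h$ is. Theorem 1 gives $h$ up to absolute constants for two classes of spectra, the first being all monotone spectra. Theorem 2 covers every spectrum, at the price of a logarithmic factor. Both assume that $\Delta$ is at most the rms value.

Several tools are borrowed. Revealing a Gaussian signal in increments is familiar from [8], and the use of energies in hitting problems from [9, 10]. Our first code combines Kolmogorov's chaining with the idea of recording only threshold crossings [11]. The exponential weights in our second code are modelled on those of Combes and Thomas [12]. Diophantine effects were found for the variance of Gaussian excursion sets in [13].

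Section 2 sets up the problem, and Section 3 treats a single Gaussian variable. Section 4 contains the theorems and examples, and Section 5 the conclusions. The theorems are proved in the appendices.

## 2 The compression problem

Let $(\eta_t)_{t\in\mathbb Z}$ be a real, zero-mean, stationary Gaussian sequence with

$$\gamma_k=\mathbb E\,\eta_0\eta_k=\int P(f)\cos(2\pi kf)\,df,\qquad \sigma^2=\gamma_0 .$$

Frequency integrals run over $[-\frac12,\frac12]$, and $P\ge0$ is even and integrable. **We assume throughout that $\lambda=\Delta/\sigma\le1$.** Put

$$Q(x)=\lfloor x+\tfrac12\rfloor,\qquad q_t=Q(\eta_t/\Delta),\qquad h=\lim_{n\to\infty}\tfrac1nH(q_1^n),$$

where $q_1^n=(q_1,\dots,q_n)$. Entropies are in nats. For words of $\bar l_{\rm i}$ bits, the optimal compression rate of [1] is $c_{\rm r,opt}=\bar l_{\rm i}\ln2/h$.

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\|\cdot\|$ denotes the $L^2$ or $\ell^2$ norm. Since $Q$ is odd away from its thresholds, the relevant distance between two samples is

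$$\delta_k=\min_\pm\|\eta_k\pm\eta_0\|=\sqrt{2(\sigma^2-|\gamma_k|)} .$$

For $0<r<\sigma$, define the water level $\theta=\theta(r)$ and the function $R$ by

$$\int\min(P,\theta)=r^2,\qquad R(r)=\frac12\int_{P>\theta}\ln\frac P\theta . \tag{2.1}$$

Set $R(r)=0$ for $r\ge\sigma$.

We use two classical results. The first is that $R$ is the rate-distortion function: a stationary discrete reproduction of $\eta$ with rms error at most $r$ has entropy rate at least $R(r)$ [14]. The second is Szegő's theorem: if an integrable spectrum $P'$ is bounded below by a positive constant, its $n\times n$ covariance matrices satisfy $n^{-1}\ln\det\Gamma_n\to\int\ln P'$ [15].

Two elementary facts will also be needed. If $K$ is integer-valued and $\mathbb E|K|\le\mu$, comparison with a two-sided geometric law gives

$$H(K)\lesssim\mu\ln(e/\mu)\quad(\mu\le1),\qquad H(K)\lesssim\ln(e\mu)\quad(\mu\ge1). \tag{2.2}$$

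If $P$ is nonincreasing in $|f|$, then

$$\gamma_k\ge-\tfrac14\sigma^2,\qquad \delta_k^2\asymp\|\eta_k-\eta_0\|^2\asymp\int\min(1,k^2f^2)\,P(f)\,df. \tag{2.3}$$

Indeed, such a $P$ is a mixture of flat spectra on intervals $[-B,B]$. Their correlations are $x^{-1}\sin x$ with $x=2\pi Bk$. This function is at least $-\frac14$, and $1-x^{-1}\sin x\asymp\min(1,x^2)$.

## 3 One Gaussian variable near a threshold

In this section and the appendices we choose units with $\Delta=1$, so that $\sigma\ge1$. Let $s(x)$ be the distance from $x$ to the set of thresholds $\mathbb Z+\frac12$. It is even, 1-periodic and 1-Lipschitz.

Let $M$ be a zero-mean Gaussian variable with standard deviation $v>0$, and put $z=M/v$.

**Lemma 1.** *For every 1-periodic $g\ge0$,*

$$\mathbb E\big[g(M)e^{2|z|}\big]\lesssim(1+1/v)\int_0^1g .$$

*If $v\ge\frac12$, the density of $M$ modulo 1 lies between $0.98$ and $1.02$.*

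*Proof.* We have $e^{2|z|-z^2/2}\le e^{4-z^2/4}$. The sum of a nonnegative unimodal function over a translate of $\mathbb Z$ is at most its integral plus its maximum. This gives the first claim. By Poisson summation, the density modulo 1 differs from 1 by at most $2\sum_{n\ge1}e^{-2\pi^2v^2n^2}$, which gives the second. ∎

If a zero-mean variable $Y$ is jointly Gaussian with independent standard variables $z_1,z_2$, linear regression gives

$$\mathbb E[Y^2\mid z_1,z_2]\le\|Y\|^2(1+z_1^2+z_2^2), \tag{3.1}$$

and likewise with one conditioning variable. Note also that $1+z^2\le e^{|z|}$.

**Lemma 2.** *Let $v\ge\frac12$, and let $W\ge0$ satisfy $\mathbb E[W^2\mid M]\le\omega^2(1+z^2)$. Let $K$ be integer-valued, with $|K|\le W+1$ and with $K=0$ whenever $W<s(M)$. Then*

$$\mathbb E|K|\lesssim\omega,\qquad H(K\mid M)\lesssim\omega .$$

The basic example is $K=Q(Y)-Q(M)$, where $|Y-M|\le W$.

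*Proof.* The hypotheses imply $|K|\le2W/s(M)$. Hence $\mathbb E[K^2\mid M]\le x^2$, where $x=2\omega\sqrt{1+z^2}/s(M)$. As $K$ is an integer, $\mathbb E[\,|K|\mid M]\le\min(x,x^2)$. By (2.2), both the entropy of $K$ and the probability that $K\ne0$, conditional on the value of $M$, are

$$\lesssim\min(x^{1/2},x^{3/2})\lesssim e^{2|z|}g(M),\qquad g=\min\{(\omega/s)^{1/2},(\omega/s)^{3/2}\}.$$

Since $\int_0^1g\le8\omega$, Lemma 1 bounds their averages by $C\omega$. Finally, $\mathbb E|K|\le\mathbb EW+\Pr(K\ne0)$. ∎

## 4 Gaussian stochastic processes

### 4.1 Monotone spectra and well-separated samples

Define

$$S(r)=\frac1\Delta\sum_{i\ge0}2^{-i}\min(r,\delta_{2^i}),\qquad F=\inf_{r>0}\{R(r)+S(r)\}. \tag{4.1}$$

The term $R(r)$ pays for describing the whole signal to accuracy $r$. The term $S(r)$ pays for the threshold decisions that this description leaves open.

**Theorem 1.** *Let $\Delta\le\sigma$.*

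*(a) For every spectrum and every $r>0$, $h\le R(r)+CS(r)$, with $C$ absolute.*

*(b) If $P$ is monotone on $(0,\frac12]$, then*

$$h\asymp F,\qquad\text{and also}\qquad\lambda^2S(\infty)\lesssim h\lesssim S(\infty).$$

*(c) If $P$ is any spectrum with $\delta_k\ge\Delta$ for all $k\ne0$, then*

$$h\asymp F\asymp\inf_{r>0}\{R(r)+r/\Delta\}.$$

The constants depend on neither $P$ nor $\Delta$. In cases (b) and (c), therefore, $c_{\rm r,opt}\asymp\bar l_{\rm i}/F$. The hypothesis of (c) is a version of the usual condition for rounding errors to be nearly white [16]. It allows $P$ to vanish on most of the band.

### 4.2 Arbitrary power spectrum

For $0<r\le\Delta/3$, call an even probability density $p$ on $[-\frac12,\frac12]$ *$r$-admissible* if $r^2p\le P$. Thus $r^2p$ is the spectrum of a component of the noise with rms value $r$. With $\phi_k=\int p(f)\cos(2\pi kf)\,df$, define an energy and a capacity by

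$$\mathcal E_r(p)=\sum_{k\in\mathbb Z}\phi_k^2\Big(1+\frac{\Delta}{r+\delta_k}\Big),\qquad \kappa=\sup_{r,\,p}\frac1{\mathcal E_r(p)} . \tag{4.2}$$

The supremum is over $0<r\le\Delta/3$ and $r$-admissible $p$. For each $r$, minimizing the energy is a convex quadratic problem. Bounded admissible densities exist and have finite energy, so $\kappa>0$. The term $k=0$ shows that $\kappa\le\frac14$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every spectrum $P$ and every $\Delta\le\sigma$,*

$$\max\{R(\Delta/3),\,c\kappa\}\ \le\ h\ \le\ R(\Delta/3)+C\kappa\ln^5(1/\kappa).$$

*In particular, $\mathcal K=R(\Delta/3)+\kappa$ satisfies $\mathcal K\lesssim h\lesssim\mathcal K\ln^5(2+1/\mathcal K)$.*

Along any family of spectra and steps with $\Delta\le\sigma$, it follows that $h\to0$ if and only if $\mathcal K\to0$. In that case $\ln h/\ln\mathcal K\to1$.

### 4.3 Power-law spectrum

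Let $P(f)\propto\max(|f|,f_L)^{-\alpha}$, keep $\alpha$ and $\lambda\le1$ fixed, and let $f_L\to0$. By Theorem 1(b), $h$ has the order of $S(\infty)$, which we evaluate with (2.3). Lags beyond $1/f_L$ contribute $O(f_L)$. The orders of magnitude are as follows, with constants depending on $\alpha$ and $\lambda$.

| Spectrum | $\delta_k^2/\sigma^2$ for $1\le k\le1/f_L$ | $h$ |
|---|---|---|
| $0\le\alpha<1$ | $1$ | $1$ |
| $\alpha=1$ | $\ln(2k)/\ln(1/f_L)$ | $[\ln(1/f_L)]^{-1/2}$ |
| $1<\alpha<3$ | $(kf_L)^{\alpha-1}$ | $f_L^{(\alpha-1)/2}$ |
| $\alpha=3$ | $(kf_L)^2\ln[2/(kf_L)]$ | $f_L[\ln(1/f_L)]^{3/2}$ |
| $\alpha>3$, or flat on $[-f_L,f_L]$ | $(kf_L)^2$ | $f_L\ln(1/f_L)$ |

For $1/f$ noise, (1.1) tends to $-\infty$. The true compression rate grows like the square root of the number of decades in the spectrum.

The covariance $\sigma^2e^{-\tau|k|}$ has a monotone spectrum comparable to the case $\alpha=2$, $f_L=\tau$. Its entropy is thus of order $\tau^{1/2}$. The two-sample upper bound of [7] has order $\delta_1\ln(1/\delta_1)$ in units of $\sigma$. The table shows that this order is correct for $\alpha\ge3$, and too large by the logarithmic factor for $1\le\alpha<3$.

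The flat spectrum also shows that Theorem 2 needs at least one logarithm. There $\sum\phi_k^2=\int p^2\ge1/(2f_L)$ for every admissible $p$. Hence $\mathcal K=O(f_L)$, while $h$ has order $f_L\ln(1/f_L)$.

### 4.4 The $f^0+1/f$ spectrum

Let $P(f)=A\,[1+f_{\rm knee}/\max(|f|,f_L)]$, with $0<f_L\le\frac12$. Uniformly in all parameters for which $\Delta\le\sigma$,

$$h\asymp\ln(1+\sigma_e/\Delta). \tag{4.3}$$

For the lower bound, Jensen's inequality in (2.1) gives $R(r)\ge\ln(\sigma_e/r)$. Also $\delta_1\ge\sigma_e$, because $\sigma_e$ is the optimal linear prediction error. Therefore

$$F\ge\inf_{0<r\le\sigma_e}\{\ln(\sigma_e/r)+r/\Delta\}\ge\ln(1+\sigma_e/\Delta).$$

For the upper bound, note that $\sigma_e^2\asymp\min P\asymp A(1+f_{\rm knee})$. If $\min P\ge\Delta^2$, the choice $r=\Delta$ gives $F\le\ln(\sigma_e/\Delta)+2$. Otherwise $\sigma_e\lesssim\Delta$. In that case we use $\delta_k^2\lesssim\sigma_e^2\ln(2k)$, from (2.3), to get $F\le S(\infty)\lesssim\sigma_e/\Delta$. Theorem 1(b) now yields (4.3).

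Thus, where (1.1) changes sign, the entropy crosses over from logarithmic to linear dependence on $\sigma_e$.

### 4.5 A narrow spectral line

Take $\sigma=\Delta=1$ and $\gamma_k=e^{-\tau|k|}\cos(2\pi f_0k)$, with $0<\tau\le\frac12$. Then

$$\delta_k^2\asymp\min\{1,\ \tau|k|+\operatorname{dist}(2f_0k,\mathbb Z)^2\}. \tag{4.4}$$

Put $\delta=\min_{k\ge1}\delta_k$, so that $\tau\lesssim\delta^2\le2$. We claim that

$$\frac{\delta}{\ln(2/\delta)}\lesssim h\lesssim\delta\ln(2/\delta). \tag{4.5}$$

For the minimizing lag and sign, $h\le H(q_k\pm q_0)$. Lemma 2 and (2.2) then give the upper bound.

For the lower bound, take $\phi_k=e^{-\beta|k|}\cos(2\pi f_0k)$ with $\beta=2\tau/\delta^2$, so that $\tau\le\beta\lesssim1$. The sequence $e^{-\beta|k|}$ has spectrum $\sinh\beta/(\cosh\beta-\cos2\pi f)$. Hence

$$p\le\frac{\sinh\beta}{\sinh\tau}\,P\lesssim\delta^{-2}P,$$

and $p$ is $r$-admissible for some $r\asymp\delta$.

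Divide the lags into consecutive windows of length $\lceil c\delta^2/\tau\rceil$, with $c$ a small absolute constant. By (4.4) and the definition of $\delta$, the points $2f_0k \bmod 1$ from one window are at mutual distances $\gtrsim\delta$. The sum of $1+1/(r+\delta_k)$ over a window is therefore $\lesssim\delta^{-1}\ln(2/\delta)$. The weights $e^{-2\beta|k|}$ decay geometrically from window to window. So $\mathcal E_r(p)\lesssim\delta^{-1}\ln(2/\delta)$, and Theorem 2 completes the proof of (4.5).

For fixed rational $f_0$, $\delta$ has order $\tau^{1/2}$. For badly approximable $f_0$, meaning $\inf_{k\ge1}k\operatorname{dist}(kf_0,\mathbb Z)>0$, (4.4) and Dirichlet's approximation theorem show that $\delta$ has order $\tau^{1/3}$. Thus, as $\tau\to0$,

$$h=\tau^{1/2+o(1)}\quad(f_0\text{ rational}),\qquad h=\tau^{1/3+o(1)}\quad(f_0\text{ badly approximable}).$$

The symmetric decreasing rearrangement of $P$ is comparable to $\tau/(\tau^2+f^2)$. By Theorem 1(b), its entropy has order $\tau^{1/2}$. Hence two spectra with the same distribution of values can have entropies that differ by a power of $\tau$. No expression of the form $\int\Phi(P/\Delta^2)$, and no function of the curve $R$ and the step alone, can give even the exponent of $h$ for all spectra.

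## 5 Conclusions

For steps no larger than the rms value, the optimal compression rate of Gaussian noise with a monotone spectrum is $\bar l_{\rm i}/F$, up to absolute constants. For an arbitrary spectrum it is $\bar l_{\rm i}/\mathcal K$, up to a logarithmic factor. Both quantities involve the distances $\delta_k$, which formulas such as (1.1) do not see.

The proof also supplies a simple code. For nonincreasing spectra, (2.3) shows that the tree code of Appendix B can be used without sign changes or side information. It then needs no knowledge of $P$, and on long blocks its rate is within a factor $C\lambda^{-2}$ of the optimum.

We have not optimized the constants or treated $\Delta>\sigma$. The best exponent of the logarithm in Theorem 2 lies between 1 and 5, and we leave its value open.

## Appendix A: lower bounds

Recall that $\Delta=1$. Put

$$r_j=2^{-j}/3,\qquad\theta_j=\theta(r_j),\qquad P_j=\min(P,\theta_j),\qquad N_j=\frac{r_j^2}{\theta_j}=\int\min(P/\theta_j,1).$$

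The numbers $N_j$ are nondecreasing, and $|\{P>\theta_j\}|\le N_j\le1$. Lemma 1 gives $\mathbb E(\eta_0-q_0)^2\le1.02/12<r_0^2$. Together with (2.1), this yields

$$R(r_0)\le h,\qquad R(r_j)-R(r_{j-1})=\int_{\theta_j}^{\theta_{j-1}}\frac{|\{P>\theta\}|}{2\theta}\,d\theta\le\frac{r_{j-1}^2-r_j^2}{2\theta_j}=\frac32N_j. \tag{A.1}$$

### A.1 Information carried by samples near a threshold

**Lemma 3.** *Write $\eta=m+e$ and $e=y+e'$, where $m,y,e'$ are independent zero-mean stationary Gaussian sequences. Suppose $\|e_0\|=r$ and $\|y_0\|^2\ge\frac34r^2$. Put $\phi_k=\mathbb Ee_0e_k/r^2$ and $\psi_k=\mathbb Ey_0y_k/r^2$. Let $w_t\in\{0,1\}$ be a fixed function of the shifted sequence $m_{t+\cdot}$, such that $w_t=1$ implies $s(m_t)\le r$. Then, for every $n$,*

$$\frac1nI(q_1^n;y\mid m)\gtrsim\frac{(\mathbb Ew_0)^2}{\Sigma},\qquad\Sigma=\sum_k|\phi_k\psi_k|\,\mathbb Ew_0w_k .$$

*Proof.* Let $\vartheta_t$ be the threshold nearest to $m_t$, and set

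$$\xi_t=w_t\big[\mathbf 1\{\eta_t>\vartheta_t\}-\Pr(\eta_t>\vartheta_t\mid m)\big].$$

This is a function of $(q_t,m)$. Since $\mathbb E[y_t\mid e_t]=\psi_0e_t$,

$$\mathbb E[\xi_ty_t\mid m]=w_t\,\psi_0\,\frac r{\sqrt{2\pi}}\,e^{-s(m_t)^2/2r^2}\ge c\,r\,w_t .$$

The correlation of functions of two jointly Gaussian variables is at most that of the variables themselves, in absolute value. This is Gebelein's inequality, and it follows from the Hermite expansion. Hence $|\mathbb E[\xi_t\xi_{t+k}\mid m]|\le|\phi_k|w_tw_{t+k}$.

For $\beta>0$, let

$$\Lambda=\beta\sum_{t=1}^n\xi_ty_t-\frac{\beta^2r^2}2\sum_{t,t'=1}^n\psi_{t-t'}\xi_t\xi_{t'} .$$

Under the product of the laws of $y$ and $(q_1^n,m)$, the variable $e^\Lambda$ has mean 1. Since $y$ is independent of $m$, the variational inequality for relative entropy gives

$$I(q_1^n;y\mid m)=I\big((q_1^n,m);y\big)\ge\mathbb E\Lambda\ge n\big(c\beta r\,\mathbb Ew_0-\tfrac12\beta^2r^2\Sigma\big).$$

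Optimizing over $\beta$ proves the lemma. ∎

To estimate pairs, put $U=m_k+m_0$ and $V=m_k-m_0$. These are independent, and we call their standard deviations $v_+$ and $v_-$. If $m_0$ and $m_k$ are both within $u$ of thresholds, then $U$ and $V$ are both within $2u$ of integers. Lemma 1 therefore gives

$$\Pr\big(s(m_0)\le u,\ s(m_k)\le u\big)\lesssim\prod_\pm\min\{1,\ u+u/v_\pm\}. \tag{A.2}$$

A factor with $v_\pm=0$ is read as 1.

### A.2 The lower bound in Theorem 2

Let $p$ be $r$-admissible. Take $e=y$ with spectrum $r^2p$, and $w_t=\mathbf 1\{s(m_t)\le r\}$. As $\|m_0\|^2\ge\frac89$, Lemma 1 gives $\mathbb Ew_0\asymp r$.

The larger of $v_\pm$ is at least 1, and the smaller is at least $\delta_k-2r$. Treating $\delta_k\le4r$ and $\delta_k>4r$ separately, we get from (A.2)

$$\mathbb Ew_0w_k\lesssim r^2\Big(1+\frac1{r+\delta_k}\Big)\qquad\text{for all }k.$$

Lemma 3 gives $h\gtrsim1/\mathcal E_r(p)$, and so $h\gtrsim\kappa$. The bound $h\ge R(\frac13)$ is in (A.1).

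### A.3 One scale in Theorem 1

Multiplying $\eta_t$ by $(-1)^t$ preserves $h$, $R$ and $\delta_k$, and exchanges the two kinds of monotonicity. In case (b) we may thus assume that $P$ is nonincreasing.

Write $\eta=m^0+\sum_{j\ge0}y^j$, with independent terms having spectra $P-P_0$ and $P_j-P_{j+1}$. Let $m^j=m^0+\sum_{i<j}y^i$ and $a_j=\|m^j_1-m^j_0\|$. Define

$$u_j=\min(r_j,a_j)\ \text{ in case (b)},\qquad u_j=r_j\ \text{ in case (c)}.$$

We will prove that

$$h\gtrsim\sum_{j\ge0}\min(u_j,N_j). \tag{A.3}$$

We have $I(q_1^n;y^j\mid m^j)=H(q_1^n\mid m^j)-H(q_1^n\mid m^{j+1})$, so these informations add up to at most $H(q_1^n)$. It suffices to treat a single $j$, and we drop the index.

Apply Lemma 3 with $e=\eta-m$. By Parseval's identity, $\sum\phi_k^2$ and $\sum\psi_k^2$ are both at most $\theta/r^2=1/N$. It is therefore enough to choose $w$ so that

$$\mathbb Ew_0\asymp u,\qquad\mathbb Ew_0w_k\lesssim u^2+uN\quad(k\ge1). \tag{A.4}$$

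For then $\Sigma\lesssim u+u^2/N$, and the information per sample is $\gtrsim\min(u,N)$.

*Case (c).* Take $w_t=\mathbf 1\{s(m_t)\le r\}$. For $k\ne0$ we have $v_\pm^2\ge\delta_k^2-4r^2\ge\frac59$. So (A.4) follows from Lemma 1 and (A.2).

*Case (b).* We keep only the samples at which $m$ is moving quickly:

$$w_t=\mathbf 1\{s(m_t)\le u/4,\ \ |m_{t+1}-m_t|\ge a\}.$$

The spectrum $(P-\theta)_+$ of $m$ is nonincreasing and vanishes for $|f|>N/2$. Applying (2.3) to $m$ gives

$$v_+\ge1,\qquad v_-\gtrsim a\min(k,1/N),\qquad\operatorname{Var}(m_1\mid m_0)\ge\tfrac38a^2 .$$

The last inequality and Lemma 1 show that $\mathbb Ew_0\asymp u$. For $k\ge1/N$, (A.2) gives $\mathbb Ew_0w_k\lesssim u^2(1+N/a)\le u^2+uN$.

Now let $1\le k<1/N$. If $w_0w_k=1$, then $U$ and $V$ lie within $u/2\le\frac16$ of integers. The density of $V$ decreases away from zero. Hence, whatever its variance, $V$ lies within $u/2$ of a *nonzero* integer with probability $\lesssim u$. Together with the independent condition on $U$, this possibility contributes $\lesssim u^2$.

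The remaining possibility is $|V|\le u/2$. Since $w_0=1$, it forces $|\zeta|\ge a/2$, where $\zeta=m_1-m_0-V/k$. The frequency response of $\zeta$ is

$$(e^{2\pi if}-1)\Big(1-\frac1k\sum_{l=0}^{k-1}e^{2\pi ilf}\Big),$$

so $\|\zeta\|\lesssim kNa$. By (3.1) and Chebyshev's inequality,

$$\Pr(|\zeta|\ge a/2\mid U,V)\lesssim(kN)^2\,e^{|U|/v_++|V|/v_-}.$$

Applying Lemma 1 to $U$ and to $V$, we bound this contribution by

$$C(kN)^2u^2\Big(1+\frac1{ak}\Big)\lesssim u^2+uN .$$

This proves (A.4), and hence (A.3).

### A.4 Summing the scales

Let $J\ge0$ be the first index with $u_J\le N_J$. We claim that $u_j\lesssim N_j$ for all $j\ge J$. This is clear if $r_J\le N_J$. Otherwise we are in case (b), with $a_J\le N_J$. The spectrum $P_J-P_j$ has mass at most $r_J^2$ and vanishes for $|f|>N_j/2$. Hence $a_j^2\le a_J^2+(\pi N_jr_J)^2\lesssim N_j^2$, as claimed.

From (A.3) and (A.1) we now obtain

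$$h\gtrsim R(r_0)+\sum_{0\le j<J}N_j+\sum_{j\ge J}u_j\gtrsim R(r_{J-1})+\sum_{j\ge J}u_j. \tag{A.5}$$

In case (c) the last sum equals $r_{J-1}$. Since $S(r)\le2r$, (A.5) and part (a), proved in Appendix B, give (c).

In case (b), for any $J'\ge0$,

$$S(r_{J'-1})=\int_0^{r_{J'-1}}\sum_{i:\ \delta_{2^i}>x}2^{-i}\,dx\ \lesssim\ \sum_{j\ge J'}u_j. \tag{A.6}$$

To see this, cover the range of integration by the intervals $4r_j\le x<8r_j$ with $j\ge J'$. Since $\delta_k\le2r_j+ka_j$, the inequality $\delta_k>x$ forces $k>2r_j/a_j$. On the $j$th interval the integrand is thus $\lesssim\min(1,a_j/r_j)$, which proves (A.6).

Taking $J'=J$ and using (A.5) gives $h\gtrsim F$. Moreover $a_j\le\pi N_j\sigma$, so $\min(u_j,N_j)\gtrsim u_j/\sigma$. By (A.3), by (A.6) with $J'=0$, and because $\delta_k\le\sqrt2\,\sigma$,

$$h\gtrsim S(\tfrac23)/\sigma\gtrsim S(\infty)/\sigma^2 .$$

These are the two lower bounds in (b). The upper bounds follow from (a).

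## Appendix B: the tree code

Here we prove Theorem 1(a). Fix $r>0$.

### B.1 Side information

If $r<\sigma$, write $\eta=m+e$, with independent terms of spectra $P_m=(P-\theta(r))_+$ and $P_e=\min(P,\theta(r))$. If $r\ge\sigma$, take $m=0$. Put $M=m+r\nu$, where $\nu$ is independent white noise of unit variance. Then $\|M_0\|\ge1$ and $\|\eta_0-M_0\|\le\sqrt2\,r$.

Given the whole sequence $\eta$, the residual of $M$ has spectrum $r^2+P_mP_e/P$, with $0/0=0$. By Szegő's theorem,

$$\limsup_n\frac1nI(q_1^n;M_1^n)\le\frac12\int\ln\frac{r^2+P_m}{r^2+P_mP_e/P}\le R(r). \tag{B.1}$$

It remains to show that, given $M$, the entropy of $q$ per sample is $\lesssim S(r)$.

### B.2 Coding a block

Let $J\ge0$ be the first index with $\delta_{2^J}>r$. If there is none, take any $J$ and let $J\to\infty$ at the end. We code blocks of length $2^J$ separately.

In the block $\{0,\dots,2^J-1\}$, let $\varepsilon_t$ be the product of the signs of $\gamma_{2^i}$ over the positions $i$ of the nonzero binary digits of $t$. The sign of zero is taken to be $+1$. Put $\tilde\eta_t=\varepsilon_t\eta_t$ and $\tilde q_t=\varepsilon_tq_t$. Then $\tilde q_t=Q(\tilde\eta_t)$ almost surely, and

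$$\|\tilde\eta_{t+2^i}-\tilde\eta_t\|=\delta_{2^i}\qquad\text{whenever }2^{i+1}\text{ divides }t.$$

For a dyadic interval $I$ of length $2^j$ with left end $t$, set

$$W_I=\max_{t'\in I}|\tilde\eta_{t'}-\tilde\eta_t|,\qquad K_I=\max_{t'\in I}|\tilde q_{t'}-\tilde q_t| .$$

Each $t'\in I$ is reached from $t$ by at most one of the above steps of each length $2^i$, $i<j$. The interval contains fewer than $2^{j-i}$ steps of length $2^i$. Bound the largest increment of each length by the square root of the sum of squares. Then (3.1) and Minkowski's inequality give, for any standard variable $z$ jointly Gaussian with $\eta$,

$$\mathbb E[W_I^2\mid z]\le\omega_j^2(1+z^2),\qquad\omega_j=\sum_{i<j}2^{(j-i)/2}\delta_{2^i}.$$

Lemma 2, applied at $\tilde\eta_t$, yields $\mathbb EK_I\lesssim\omega_j$.

Call $I$ *active* if $K_I\ne0$. We first specify $q_0-Q(M_0)$ and the indicator that the whole block is active. Both satisfy Lemma 2 at $M_0$, with $W=|\eta_0-M_0|+W_{\rm block}$. Given $M_0$, their entropy is therefore $\lesssim r+\omega_J$.

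We then descend through the active intervals. For each one we record which of its halves are active. We also record, in signed unary notation, the difference between the values of $\tilde q$ at the left ends of the halves. This takes $\lesssim K_I$ bits, and the records determine the block. The cost per sample is

$$\lesssim2^{-J}r+\sum_{j\le J}2^{-j}\omega_j\lesssim2^{-J}r+\sum_{i<J}2^{-i}\delta_{2^i}.$$

By the choice of $J$, the last expression is at most $S(r)$, or tends to $S(r)$ as $J\to\infty$. Together with (B.1), this completes the proof of Theorem 1. ∎

## Appendix C: the upper bound in Theorem 2

We use convex duality to split the spectrum into bands. Each band after the first is then transmitted only at the times when the preceding bands leave the signal near a threshold.

Put $L=\ln(1/\kappa)>1$. Keep $r_j,\theta_j,P_j,N_j$ as in Appendix A, and now let $J$ be the first index with $r_J\le\kappa$. Then $1\le J\lesssim L$ and $r_J>\kappa/2$.

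### C.1 Splitting the spectrum

Fix $0\le i\le J$, and put $G_k=1+1/(r_i+\delta_k)$. The $r_i$-admissible densities in $L^2$ form a nonempty closed convex set. Since $1\le G_k\le1+1/r_i$, the energy is the square of an equivalent Hilbert norm on the even functions in $L^2$. It therefore has a minimizer, with coefficients $\phi_k$ and energy $\mathcal E\ge1/\kappa$.

Set $g_k=\phi_kG_k/\mathcal E$ and $\hat g(f)=\sum_kg_ke^{2\pi ikf}$, a real even function in $L^2$. Then

$$\sum_kg_k^2/G_k\le\kappa,\qquad\int\hat g\,p'\ge1\quad\text{for every $r_i$-admissible }p'\in L^2 .$$

The second relation is the first-order condition for a minimum. It implies $\int_{\hat g<1}P\le r_i^2$, since otherwise a bounded admissible density could be supported in $\{\hat g<1\}$. Fourier partial sums converge in measure, and $P$ is integrable. After truncating $g$ to a large finite symmetric range, we thus have

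$$\sum_kg_k^2/G_k\le\kappa,\qquad\int_{\hat g<1/2}P\le2r_i^2. \tag{C.1}$$

Assign each lag $k$ to the largest $j\in\{1,\dots,i\}$ with $\delta_k\le r_j$, or to $j=0$ if there is none. On class $j$ we have $G_k\lesssim1/r_j$. Let $b^{ij}$ equal $2(J+1)g$ on class $j$ and zero elsewhere. Summing the first part of (C.1) over $i$ gives

$$\sum_{0\le j\le i\le J}r_j\|b^{ij}\|^2\lesssim\kappa L^3. \tag{C.2}$$

Define symmetric sets of frequencies by

$$\Omega_j=\bigcup_{i=j}^J\{|\hat b^{ij}|\ge1\},\qquad E_0=\Omega_0\cup\{P>\min(\theta_0,1/\kappa)\},\qquad E_j=\Omega_j\setminus\bigcup_{l<j}E_l\quad(j\ge1).$$

Wherever the function $\hat g$ of index $i$ is at least $\frac12$, some $\hat b^{ij}$ with $j\le i$ is at least 1. So (C.1) gives

$$\int_{(E_0\cup\dots\cup E_i)^c}P\le2r_i^2\qquad(0\le i\le J). \tag{C.3}$$

We also have

$$|E_0|\lesssim\kappa L^3. \tag{C.4}$$

Indeed, (C.2) and Parseval's identity bound $|\Omega_0|$. The density $P_0/r_0^2$ is $r_0$-admissible and has energy at most $4/N_0$, so $|\{P>\theta_0\}|\le N_0\le4\kappa$. Finally, $|\{1/\kappa<P\le\theta_0\}|\le\kappa\int P_0\le\kappa$.

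### C.2 A localized determinant

The next lemma bounds the cost of a band near the thresholds. It gains a factor $\rho$ when the filter connects only samples that are within $\rho$ of each other, up to sign.

**Lemma 4.** *Let $M$ be a zero-mean stationary Gaussian sequence with $\|M_0\|\ge\frac12$, and let $\rho>0$. Let $b$ be real, even and finitely supported, with $\min_\pm\|M_k\pm M_0\|\le\rho$ whenever $b_k\ne0$. For an integer $d\ge1$, let $\Gamma$ be the $n\times n$ covariance matrix of the spectrum $|\hat b|^{2d}$. Put $D=\operatorname{diag}(e^{-s(M_t)/\rho})_{1\le t\le n}$. Then*

$$\limsup_n\frac1n\,\mathbb E\ln\det(I+e^dD\Gamma D)\lesssim d^2\rho\,\|b\|^2 .$$

*Proof.* Suppose $b_k=0$ for $|k|>k_0$, and let $V_l=\{1-lk_0,\dots,n+lk_0\}$. Let $B_l$ be the matrix $(b_{t'-t})$ with $t\in V_{l-1}$ and $t'\in V_l$. Then $\Gamma=BB^{\mathsf T}$, where $B=B_1\cdots B_d$.

Write $s_t=s(M_t)$, and let $D_l=\operatorname{diag}(e^{-(1-l/d)s_t/\rho})_{t\in V_l}$. Since $D_0=D$ and $D_d=I$,

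$$DB=X_1\cdots X_d,\qquad X_l=D_{l-1}B_lD_l^{-1}.$$

The square of the $(t,t+k)$ entry of $X_l$ is at most

$$b_k^2\,e^{-2s_t/(d\rho)}\,e^{2|s_{t+k}-s_t|/\rho}.$$

If $b_k\ne0$, then $|s_{t+k}-s_t|\le|Y|$ for a variable $Y=M_{t+k}\pm M_t$ with $\|Y\|\le\rho$. Regression on $z=M_t/\|M_t\|$ gives $\mathbb E[e^{2|Y|/\rho}\mid z]\lesssim e^{2|z|}$. By Lemma 1, the entry has mean square $\lesssim d\rho\,b_k^2$. Consequently the Hilbert–Schmidt norms satisfy

$$\mathbb E\|X_l\|_{\rm HS}^2\lesssim(n+2dk_0)\,d\rho\,\|b\|^2 .$$

Let $\mu_i(\cdot)$ denote the singular values in decreasing order. Horn's product inequality [17, §3.3] implies $\sum_i\mu_i(X_1\cdots X_d)^a\le\sum_i\prod_l\mu_i(X_l)^a$ for every $a>0$. Taking $a=2/d$ and using the arithmetic–geometric mean inequality, we get

$$\sum_i\mu_i(DB)^{2/d}\le\frac1d\sum_l\|X_l\|_{\rm HS}^2 .$$

Finally, $\ln(1+x)\le d\,x^{1/d}$ for $x\ge0$, so

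$$\ln\det(I+e^dD\Gamma D)\le ed\sum_i\mu_i(DB)^{2/d}.$$

Taking expectations proves the lemma. ∎

### C.3 The transmitted data

Write $\eta=x^0+\dots+x^J+x^{J+1}$ with independent terms. For $j\le J$ the term $x^j$ has spectrum $P\mathbf 1_{E_j}$, and $x^{J+1}$ carries the rest. Let $\epsilon=\kappa/\sqrt{J+1}$, and let $\nu^j$ be independent white noises of unit variance. For $0\le j\le J$, put

$$y^j=x^j+\epsilon\nu^j,\qquad M^j=y^0+\dots+y^j .$$

By (C.3),

$$\|\eta_t-M^j_t\|^2\le2r_j^2+\kappa^2\le6r_j^2,\qquad\|M_t^j\|^2\ge\tfrac79. \tag{C.5}$$

With $T=7L$, define nested sets of times

$$A_0=\{1,\dots,n\},\qquad A_{j+1}=\{t\in A_j:\ s(M_t^j)\le Tr_j\}.$$

Let $Z_j=(y^j_t)_{t\in A_j}$ and $Z=(Z_0,\dots,Z_J)$. The data $Z_0,\dots,Z_{j-1}$ determine $A_j$ and are independent of $(x^j,\nu^j)$. Given those data, $Z_j$ is therefore the output of an ordinary Gaussian channel with input $x^j|_{A_j}$.

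Let $\Gamma^j$ be the covariance matrix of $(x^j_t)_{1\le t\le n}$, and let $\Pi_j$ be the coordinate projection onto $A_j$. Since $q$ is a function of the sequences $x^j$, data processing and the chain rule give

$$H(q_1^n)\le\sum_{t=1}^nH(q_t\mid Z)+\frac12\sum_{j=0}^J\mathbb E\ln\det(I+\epsilon^{-2}\Pi_j\Gamma^j\Pi_j). \tag{C.6}$$

### C.4 Adding up the costs

*The residual entropy.* Let $j$ be the last index $\le J$ with $t\in A_j$. Then $Z$ determines $M_t^j$, and we put $K=q_t-Q(M^j_t)$. If $j<J$, then $K=0$ unless $|\eta_t-M_t^j|>Tr_j$. Hence

$$\mathbb E|K|\le\sum_{l<J}\mathbb E\big[(1+|\eta_t-M_t^l|)\,\mathbf 1\{|\eta_t-M_t^l|>Tr_l\}\big]+\mathbb E|q_t-Q(M_t^J)| .$$

By (C.5), the Gaussian tail bound and Cauchy–Schwarz, the sum is $\lesssim Je^{-T^2/24}\lesssim\kappa$. By Lemma 2, the last term is $\lesssim r_J\le\kappa$. So (2.2) gives $H(q_t\mid Z)\lesssim\kappa L$.

*The band $j=0$.* By Szegő's theorem, its term in (C.6), divided by $n$, tends to $\frac12\int_{E_0}\ln(1+P/\epsilon^2)$. Pointwise,

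$$1+P/\epsilon^2\le\max(1,P/\theta_0)\,\frac{1+\kappa P_0}{\kappa\epsilon^2}.$$

By (C.4), the limit is at most $R(r_0)+C\kappa L^4$.

*The bands $j\ge1$.* Take $M=M^{j-1}$ and $\rho=5r_j$. The sequence $M$ is the sum of a component with spectrum at most $P$ and white noise of standard deviation at most $\kappa$. On the support of $b^{ij}$, therefore,

$$\min_\pm\|M_k\pm M_0\|\le\delta_k+2\kappa\le\rho,$$

so Lemma 4 applies to $b^{ij}$. Choose an integer $d\lesssim L$ with $e^d\ge e^{2T}/(\kappa\epsilon^2)$. Let $D$ and $\Gamma^{ij}$ be the corresponding matrices of that lemma.

The definition of $A_j$ gives $\Pi_j\le e^{2T}D^2$. The definition of $E_j$ gives $P\mathbf 1_{E_j}\le\kappa^{-1}\sum_i|\hat b^{ij}|^{2d}$, and hence $\Gamma^j\le\kappa^{-1}\sum_i\Gamma^{ij}$. The function $A\mapsto\ln\det(I+A)$ is increasing and subadditive on positive semidefinite matrices, and $\det(I+XY)=\det(I+YX)$. It follows that

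$$\ln\det(I+\epsilon^{-2}\Pi_j\Gamma^j\Pi_j)\le\ln\det(I+e^{2T}\epsilon^{-2}D\Gamma^jD)\le\sum_{i=j}^J\ln\det(I+e^dD\Gamma^{ij}D).$$

By Lemma 4 and (C.2), the total cost per sample of these bands is

$$\lesssim L^2\sum_{i,j}r_j\|b^{ij}\|^2\lesssim\kappa L^5 .$$

Dividing (C.6) by $n$ and letting $n\to\infty$ gives $h\le R(\frac13)+C\kappa L^5$. This completes the proof of Theorem 2. ∎
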